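# Reducing Functional Additive Models to Independent Univariate Regressions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The functional additive model is fitted by smoothing the response against each functional principal component score separately. We ask whether the model itself can be reduced to independent one-dimensional problems. We consider a scalar response, normal errors of known variance, fully observed curves with independent scores, and infinitely many components of Sobolev smoothness $s$ whose sizes decay with exponent $r$. When the scores and their distributions are known and $s>1/2$, the answer is yes for every $r>0$. One sample of $n$ subjects can be transformed, with vanishing error in total variation, into infinitely many independent univariate regression samples of size $n-o(n)$. No subject is lost if $r>1/4$. For $r\le 1/4$ the smallest possible loss is $n^{1/(2r+1)}$, up to a logarithmic factor. The proof rests on an inequality for shuffled data matrices that is free of the numbers of rows and columns. Unknown eigenfunctions change the answer. For Gaussian curves with known, polynomially decaying and regularly spaced eigenvalues, the nonlinear parts of the components can be reduced to independent white noise observations with a loss of $o(n)$ subjects if and only if $r>1$ and $s>1$.

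KEY WORDS: Additive Model, Broken Sample, Functional Data Analysis, Le Cam Deficiency, Principal Components, White Noise.

## 1. INTRODUCTION

Müller and Yao (2008) introduced the functional additive model (FAM), in which the mean response is a sum of smooth functions of the functional principal component (FPC) scores of a random curve. They observed that, for independent scores, each component is the regression of the response on one score. An infinite-dimensional regression can thus be fitted through a sequence of scatterplots, and they proved consistency of this procedure.

These scatterplots are not separate data sets. They share the same responses, each carries all other components as noise, and their abscissae are estimated. It is therefore unclear whether univariate theory applies jointly to the components, as is needed for simultaneous confidence sets, multiple testing or selection among infinitely many of them.

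For finitely many observed covariates, Stone (1985) showed that additive models attain univariate rates. Horowitz et al. (2006) showed that one component can be estimated as well as if the others were known. Convergence rates with estimated scores are given by Zhu et al. (2014) and Jeon and Van Bever (2022), among others.

A comparison that covers all decision problems at once requires Le Cam's theory. It was developed for regression by Brown and Low (1996), Brown et al. (2002) and Reiß (2008), and for the functional linear model by Meister (2011). The closest work is Jirak et al. (2026). They prove asymptotic equivalence of additive regression and a white noise model when the covariates are observed, possibly dependent, and moderately growing in number. For pairwise independent covariates their white noise model splits into independent univariate parts.

We study the one-sided question that underlies FAM: can the data be *converted* into independent univariate data, and at what cost in sample size? With known independent scores, normal errors and smoothness above $1/2$, we show that the conversion is possible however slow the polynomial decay of the components. The number of components that matter may then be an arbitrary power of $n$. We determine the cost up to a logarithmic factor. The result includes a range in which equivalence with white noise at the same sample size is false. For Gaussian curves we also find the exact boundary at which estimating the eigenfunctions prevents such a reduction of the nonlinear parts.

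Section 2 defines the experiments, and Sections 3 and 4 describe the two reductions. The theorems are in Section 5, followed by remarks in Section 6. Assumptions are listed in the Appendix, and lemmas and proofs are in the Supplement.

## 2. FUNCTIONAL ADDITIVE MODELS AND COMPARISON OF EXPERIMENTS

Let $X=\sum_k\xi_k\phi_k$ be a centered random curve with eigenfunctions $\phi_k$, eigenvalues $\lambda_k$ and independent FPC scores $\xi_k$. Let $U_k$ be $\xi_k$ transformed by its own distribution function, so that the $U_k$ are independent and uniform on $[0,1]$. For Gaussian curves, $U_k=\Phi(\xi_k/\sqrt{\lambda_k})$, with $\Phi$ the standard normal distribution function. The model is

$$Y=\sum_{k=1}^\infty f_k(U_k)+\varepsilon,\qquad \int_0^1f_k=0,\qquad \varepsilon\sim N(0,1).\tag{1}$$

Write $f_k=\sum_{j\ge1}\theta_{kj}e_j$ with $e_j(u)=\sqrt2\cos(\pi ju)$. For $r,s,L>0$, the parameter $f=(f_k)$ ranges over

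$$\mathcal F=\Big\{f:\ \sum_{k,j}k^{2r}j^{2s}\theta_{kj}^2\le L^2\Big\}.\tag{2}$$

We compare three experiments.

- In $\mathcal E_n$ one observes $n$ independent copies of $(Y,U_1,U_2,\ldots)$. This is FAM with known predictor distribution.
- In $\mathcal D_m$ one observes, independently for each $k$, a sample of $m$ independent copies of $(U,f_k(U)+\varepsilon)$, with $U$ uniform.
- In $\mathcal G_m$ one observes independent $y_{kj}\sim N(\theta_{kj},1/m)$. Equivalently, one observes independent white noise processes $dy_k=f_k\,du+m^{-1/2}dB_k$.

The deficiency $\delta(\mathcal E,\mathcal G)$ is the infimum, over randomized transformations of the data of $\mathcal E$ that do not involve the parameter, of the worst-case total variation distance to the data of $\mathcal G$. Every procedure in $\mathcal G$ with loss in $[0,1]$ has counterparts in $\mathcal E$ whose risk functions agree with its own up to any amount exceeding $\delta(\mathcal E,\mathcal G)$.

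## 3. DECOUPLING THE COMPONENTS

Since the classes (2) are nested, we may take $r<1/2$. Let $\gamma_v$ be the $N(0,v)$ density. With a constant $C_0$ given by Lemma 2, put

$$T=\log n,\quad K_n=\lceil n^{1/r}\rceil,\quad \rho_n=C_0(T/n)^{2r/(2r+1)},\quad w=\rho_nT^4,\quad \sigma=wT,\quad \mathbb L=w(\mathbb Z+\tfrac12).$$

Components beyond $K_n$ are negligible. After subtracting an independent pilot estimate, we are left with $N$ subjects, $n/3\le N\le n$, with responses

$$Y_i=\sum_{k\le K_n}h_k(U_{ik})+\varepsilon_i,\qquad \rho:=\sum_k\|h_k\|^2\le\rho_n.\tag{3}$$

These data are transformed in five steps.

1. *Estimate the variance.* Use $N_0=\lceil Nw\rceil$ subjects to compute the mean of $Y_i^2-1$, truncate it to $[0,\rho_n]$, and call the result $\hat\rho$. Discard these subjects and put $V=1+\sigma^2+\hat\rho$.
2. *Round.* Replace each remaining $Y_i$ by a label $B_i\in\mathbb L$, drawn with probabilities proportional to $\gamma_{\sigma^2}(b-Y_i)$.
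3. *Shuffle.* For each label value and each $k$, independently, permute the $k$th scores of the subjects with that label uniformly at random.
4. *Match.* For each $k$, draw $N-2N_0$ new independent labels $B'_{ik}$ from $\pi_0(b)\propto\gamma_V(b)$, $b\in\mathbb L$. Assign them to distinct subjects $\iota_k(i)$ so as to minimize $\sum_i(B'_{ik}-B_{\iota_k(i)})^2$, breaking ties by a fixed rule.
5. *Smooth.* Pair the shuffled $k$th score of subject $\iota_k(i)$ with the response obtained by adding independent $N(0,\sigma^2+\rho_n-\hat\rho)$ noise to $B'_{ik}$.

Conditioning on the response makes the scores of a subject dependent, and Step 3 removes this dependence. Step 4 gives each scatterplot its own responses. Steps 2 and 5 together act like the addition of normal noise. Gaussian rounding of this kind is familiar from lattice sampling (Peikert, 2010).

## 4. FITTING WITH ESTIMATED EIGENFUNCTIONS

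Now let $X$ be Gaussian. In the experiment $\mathcal E_n^*$ one observes $n$ independent copies of $(X,Y)$. The eigenvalues are known, while $f$ and $(\phi_k)$ are unknown.

A small rotation of the eigenfunctions moves linear terms from one component to another. We therefore target the nonlinear parts, which distinguish FAM from the functional linear model. In $\mathcal G_m^\perp$ one observes the integrals $\int g\,dy_k$ from $\mathcal G_m$, for all $k$ and all $g\in L^2[0,1]$ with $\int g=\int g\,\Phi^{-1}=0$. The linear parts remain in the model as nuisance parameters.

Suppose $a=\min(r,s)>1$. Fix $\beta\in(1/(2a),1/2)$, and let $J=\lfloor n^\beta\rfloor$ and $\Lambda=\{(k,j):kj\le J\}$. Let $(\hat\lambda_k,\hat\phi_k)$ be the eigenpairs of $n^{-1}\sum_iX_i\otimes X_i$, with signs fixed as in (B2). Define

$$S_{ik}=\langle X_i,\hat\phi_k\rangle/\sqrt{\lambda_k},\tag{4}$$

and obtain $\hat\theta_{kj}$, $(k,j)\in\Lambda$, by minimizing

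$$\sum_{i=1}^n\Big\{Y_i-\sum_{(k,j)\in\Lambda}\theta_{kj}e_j(\Phi(S_{ik}))\Big\}^2.\tag{5}$$

Outside $\Lambda$, draw the $\hat\theta_{kj}$ independently from $N(0,1/n)$. Let $\Pi$ be the orthogonal projection that removes from each sequence $(\theta_{kj})_{j\ge1}$ its component along the cosine coefficients of $\Phi^{-1}$. The output is $\Pi\hat\theta$, to be compared with the data $\Pi y$ of $\mathcal G_n^\perp$.

## 5. THEORETICAL RESULTS

The first result shows that FAM decouples for every polynomial rate of decay.

**Theorem 1.** *Assume (A1), (A2), $s>1/2$ and $r>0$. Let $\nu_n=0$ if $r>1/4$, and $\nu_n=\lceil n^{1/(2r+1)}\log^5n\rceil$ if $r\le1/4$. Then*

$$\delta(\mathcal E_n,\mathcal D_{n-\nu_n})\to0\qquad\text{and}\qquad\delta(\mathcal E_n,\mathcal G_{n-\nu_n})\to0 .$$

The approximation holds jointly for all components and uniformly over $\mathcal F$. Each univariate sample has the error variance of (1), with no contribution from the other components. For example, a simultaneous coverage probability or false discovery rate derived for independent univariate samples carries over to FAM with error $o(1)$.

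The loss of subjects cannot be reduced by more than the logarithmic factor.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) If $s>1/2$ and $r\le1/4$, there is $c>0$ such that, for $m=n-\lfloor cn^{1/(2r+1)}\rfloor$, both $\liminf\delta(\mathcal E_n,\mathcal D_m)$ and $\liminf\delta(\mathcal E_n,\mathcal G_m)$ are positive.*

*(b) If $s\le1/2$, then $\liminf\delta(\mathcal E_n,\mathcal G_m)>0$ whenever $m/n\to1$.*

Part (b) adapts the counterexample of Brown and Zhang (1998) and is included for completeness. When the eigenfunctions are unknown, the region $r>0$, $s>1/2$ shrinks to $r>1$, $s>1$.

**Theorem 3.** *Assume (A2), (B1) and (B2).*

*(a) If $r>1$ and $s>1$, then $\delta(\mathcal E_n^*,\mathcal G_n^\perp)\to0$, and $\Pi\hat\theta$ achieves the reduction.*

*(b) Let $r>1$ and $s>1$, and replace $\lambda_k$ by $\hat\lambda_k$ in (4). Put $\kappa_k=(\hat\lambda_k/\lambda_k)^{1/2}$, and let $f_k^*(u)=f_k(\Phi(\kappa_k\Phi^{-1}(u)))$ for $k\le J$ and $f_k^*=f_k$ for $k>J$. The total variation distance between the conditional law of $\Pi\hat\theta$ given the curves and the law of $\mathcal G_n^\perp$ at $f^*$ tends to zero in probability, uniformly in $f$ and $(\phi_k)$.*

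*(c) If $r\le1$ or $s\le1$, then $\liminf\delta(\mathcal E_n^*,\mathcal G_m^\perp)>0$ whenever $m/n\to1$.*

The procedure in (b) does not use the eigenvalues. The function $f_k^*$ is the true $k$th component, regarded as a function of the raw score and plotted on the estimated scale.

## 6. CONCLUDING REMARKS

With known scores and $s>1/2$, the description of FAM as a sequence of one-dimensional smoothing problems is valid for all bounded losses, at the price of a vanishing fraction of the sample. For $r\le 1/4$ the price is, up to a logarithmic factor, the effective number of components $n^{1/(2r+1)}$. For Gaussian curves, a stronger restriction comes from the eigenfunctions, whose estimation error has a first-order effect once $r\le1$ or $s\le1$.

The results are one-sided, and we do not claim that the univariate experiments can reproduce the FAM data. The transformation of Section 3 is a device for comparing experiments rather than a proposal for data analysis. The logarithmic gap between Theorems 1 and 2 remains open. Discretely sampled curves, functional responses and non-normal errors are not treated.

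## APPENDIX

### A.1 Assumptions

**(A1)** The scores are independent and have continuous distribution functions. These and the eigenfunctions are known.

**(A2)** Model (1) holds with $\varepsilon$ independent of $X$ and $f\in\mathcal F$. The constants $r,s,L$ are fixed and known, and the curves are fully observed.

**(B1)** $X$ is centered Gaussian. Its eigenvalues are fixed and satisfy $\lambda_k\le Ck^{-\alpha}$ and $\lambda_k-\lambda_{k+1}\ge ck^{-\alpha-1}$ for some $\alpha>1$ and $c,C>0$.

**(B2)** For a known orthonormal sequence $(\phi_k^0)$ and a fixed $c_*\in(0,1)$, the eigenfunctions range over all orthonormal sequences with $\langle\phi_k,\phi_k^0\rangle\ge c_*$ for all $k$. We choose $\hat\phi_k$ with $\langle\hat\phi_k,\phi_k^0\rangle\ge0$.

Condition (B2) fixes the signs of the eigenfunctions, without which $f_k(u)$ and $f_k(1-u)$ cannot be distinguished. The constant $c_*$ may be arbitrarily small.

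### A.2 Results Quoted From the Literature

**(R1)** Among balls of a given radius, the one centered at the mean has the largest normal probability (Anderson, 1955).

**(R2)** If an $n\times p$ matrix $Q$ has i.i.d. entries from a fixed bounded law with mean 0 and variance 1, and $p/n\to0$, then $\|Q^TQ/n-I\|\to0$ in probability (Vershynin, 2018, Theorem 4.6.1).

**(R3)** For fixed $d$, a $2\times d$ block of $\sqrt n$ times a uniformly distributed $n\times n$ orthogonal matrix is within $C_d/n$, in total variation, of a matrix of independent standard normals (Diaconis et al., 1992).

# Supplement

## 1. NOTATIONS AND AUXILIARY RESULTS

Throughout, $n$ is large, and positive constants $c,C$ depend only on the fixed quantities in the assumptions. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. We use $2\,\mathrm{TV}^2\le \mathrm{KL}\le\chi^2$ without comment.

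The first lemma drives the decoupling. For two columns, shuffled data form the broken sample studied by Bai and Hsing (2005) and Jiao et al. (2025). Bounds free of the sample size were obtained for a different permutation mixture by Han and Niles-Weed (2024), also through an orthogonal expansion. Here the number of columns is arbitrary.

**Lemma 1.** *Let $P$ be a law on a product of $K$ spaces and $Q$ the product of its marginals. Suppose $\eta^2=\chi^2(P,Q)<e^{-2}$. Draw $m$ independent rows from $P$ and permute each column independently and uniformly. For all $m$ and $K$, the resulting law $\tilde P$ satisfies*

$$\chi^2(\tilde P,Q^m)\le\Big(\frac{e\eta}{1-e\eta}\Big)^2 .$$

Let $\psi_I$ be the Haar function of a dyadic interval $I$. Let $h_{kl}$ be the projection of $h_k$ on the $\psi_I$ with $|I|=2^{-l}$, $l\ge0$. Denote by $\mathcal H_n$ the set of all $(h_k)_{k\le K_n}$ with $\int h_k=0$ and

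$$\sum_k\|h_k\|^2\le\rho_n,\qquad \sum_k\Big(\sum_l2^{l/2}\|h_{kl}\|\Big)^2\le n^{-c_0},\qquad n\sum_k\int h_k^4\le n^{-c_0}.\tag{6}$$

The second condition implies $\sum_k\|h_k\|_\infty^2\le n^{-c_0}$.

**Lemma 2.** *Let $r<1/2<s$. There are $C_0,c_0>0$ such that, in each of $\mathcal E_m$, $\mathcal D_m$ and $\mathcal G_m$ with $m\ge n/3$, some estimator satisfies $P(f-\hat f\in\mathcal H_n)\to1$, uniformly over $f\in\mathcal F$ with $f_k=0$ for $k>K_n$.*

**Lemma 3.** *Let $r<1/2$. Uniformly over $h\in\mathcal H_n$, the output of Steps 1–5 is within $o(1)$ in total variation of $K_n$ independent regression samples of size $N-2N_0$, with uniform design, regression functions $h_k$ and normal errors of variance $V_*=1+2\sigma^2+\rho_n$.*

The next lemma is a quantitative version of the Haar construction of Brown et al. (2002). Its bound is quadratic in $h$, so it can be summed over components.

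**Lemma 4.** *Let $\int h=0$ and $v\ge1$. A regression sample of size $m$ with uniform design, regression function $h$ and $N(0,v)$ errors, and white noise with drift $h$ and noise level $(v/m)^{1/2}$, can each be transformed into the other with Kullback–Leibler error at most $C\sum_I|I|^{-1}\langle h,\psi_I\rangle^2$.*

For the remaining lemmas assume (B1), (B2) and $a>1$. Fix $\epsilon>0$ with $2\epsilon<\alpha-1$, $1+5\epsilon<a$ and $\beta(1+5\epsilon)<1/2$. Define vectors in $\mathbb R^n$ by

$$Z_k=(\langle X_i,\phi_k\rangle/\sqrt{\lambda_k})_i,\qquad \hat Z_k=(\langle X_i,\hat\phi_k\rangle/\hat\lambda_k^{1/2})_i,\qquad z_k=Z_k/|Z_k|,\qquad \hat z_k=\hat Z_k/\sqrt n .$$

The $\hat z_k$, $k\le J$, are orthonormal. Put

$$W_{kl}=Z_k^TZ_l/n-\delta_{kl},\qquad x=\sup_{k,l}(kl)^{-\epsilon}|W_{kl}|,\qquad \Omega_n=\{x\le An^{-1/2}\}.$$

Since $E|\sqrt nW_{kl}|^q\le C_q$ for all $q$, taking $q>1/\epsilon$ shows $\sqrt n\,x=O_p(1)$. So $P(\Omega_n)$ is arbitrarily close to one for large fixed $A$. The following bounds are of the relative type developed by Jirak and Wahl (2023).

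**Lemma 5.** *On $\Omega_n$, for $k\le J$, we have $\kappa_k\hat Z_k=\sum_lb_{lk}Z_l$, where $\kappa_k$ and $b_{lk}$ depend only on $W$ and the eigenvalues, and*

$$|\kappa_k-1|\le Cxk^{2\epsilon},\qquad |b_{lk}|\le\frac{Cx(kl)^\epsilon\lambda_l}{|\lambda_k-\lambda_l|}\quad(l\ne k),\qquad |1-b_{kk}|\le Cx^2k^{2+4\epsilon}.\tag{7}$$

*For $K\le J$, the matrix with columns $z_k-\hat z_k$, $k\le K$, has operator norm $\eta_K\le CxK^{1+4\epsilon}$.*

The fitted scores are $S_k=t_k\hat Z_k$, with $t_k=\kappa_k$ in Theorem 3(a) and $t_k=1$ in Theorem 3(b). Let $M$ be the $n\times|\Lambda|$ matrix with entries $n^{-1/2}e_j(\Phi(S_{ik}))$. Applying functions to vectors entrywise, let

$$D(\theta)=\sum_{(k,j)\in\Lambda}\theta_{kj}\{e_j(\Phi(Z_k))-e_j(\Phi(S_k))\}.$$

Let $G=(G_k)$ be i.i.d. standard normal. For square integrable $g(G)$, write $[g(G)]\in\ell^2$ for the array of coefficients $E\{g(G)e_j(\Phi(G_k))\}$. Vectors indexed by $\Lambda$ are extended by zeros.

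**Lemma 6.** *(a) On $\Omega_n$, $E(|D(\theta)|^2\mid W)\le CA^2\sum_{k,j}k^{2+10\epsilon}j^2\theta_{kj}^2$.*

*(b) $\|M^TM-I\|_F\to0$ in probability.*

*(c) For each fixed square integrable $g$, $n^{-1/2}M^Tg(Z)\to[g(G)]$ in $\ell^2$, in probability, where $g(Z)$ has entries $g(Z_{i1},Z_{i2},\ldots)$.*

## 2. PROOFS

**Proof of Lemma 1.** Write $dP/dQ=1+g$, so that $\|g\|=\eta$ in $L^2(Q)$. Column permutations $\pi$ act unitarily on $L^2(Q^m)$, and their average $\mathcal S$ is an orthogonal projection. The density of $\tilde P$ is

$$\mathcal S\prod_{i=1}^m\{1+g(u_i)\}=1+\sum_{l=1}^m\binom ml\mathcal Sg_l,\qquad g_l=\prod_{i=1}^lg(u_i).$$

Under $Q^m$ the $mK$ entries are independent. Let $g_l=\sum_Bg_{l,B}$ be the Hoeffding decomposition, indexed by sets $B$ of cells in the first $l$ rows. Because $P$ and $Q$ have the same marginals, $g$ has no terms of order zero or one. Hence $g_{l,B}=0$ unless $|B|\ge2l$.

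Let $R_l$ be the set of cells in the first $l$ rows. If $B$ has $m_k$ cells in column $k$, a uniform $\pi$ satisfies

$$P(\pi B\subset R_l)=\prod_k\binom l{m_k}\Big/\binom m{m_k}\le(l/m)^{|B|}.$$

The same holds for $\pi^{-1}$. Hoeffding terms with different index sets are orthogonal, so

$$\|\mathcal Sg_l\|^2=E\langle g_l,\pi g_l\rangle\le\tfrac12E\sum_{B\subset R_l}1\{\pi B\subset R_l\}\big(\|g_{l,B}\|^2+\|g_{l,\pi B}\|^2\big)\le(l/m)^{2l}\eta^{2l}.$$

Thus $\binom ml\|\mathcal Sg_l\|\le l^l\eta^l/l!\le(e\eta)^l$. Sum over $l\ge1$. □

**Proof of Lemma 2.** Fix $1/2<b'<b<\min(s,1)$. Split $f_k$ at frequency $2^l$, and apply the Poincaré inequality to the low-frequency part on each interval of length $2^{-l}$. This gives $\|f_{kl}\|^2\le C\sum_j\min(1,j^24^{-l})\theta_{kj}^2$, whence

$$\sum_{k,l}k^{2r}4^{lb}\|f_{kl}\|^2\le C.\tag{8}$$

For $k\le K_n$ and $2^l\le n^{1/(2b)}$, estimate $\langle f_k,\psi_I\rangle$ by the sample mean of $Y\psi_I(U_k)$, or by $\int\psi_I\,dy_k$ in $\mathcal G_m$. Since $s>1/2$, we have $\sum_k\|f_k\|_\infty^2\le C$. By Hoeffding's lemma, $Y$ is uniformly sub-Gaussian given $U_k$. Therefore

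$$E|Y\psi_I(U_k)|^q\le q!\,C^qn^{(q-2)/(4b)},\qquad q\ge2.$$

By Bernstein's inequality, with probability tending to one all these estimates have error at most $\tau=C(T/n)^{1/2}$. By (8), the coefficients at finer levels are smaller than $\tau$, and we estimate them by zero. Soft thresholding at $\tau$, as in Donoho (1995), then leaves an error $h=f-\hat f$ with

$$|\langle h_k,\psi_I\rangle|\le\min(|\langle f_k,\psi_I\rangle|,2\tau).$$

Because $b>r$, at most $CR^{1/r}$ pairs $(k,I)$ have $k^r2^{lb}\le R$. So $\sum_k\|h_k\|^2\le C(\tau^2R^{1/r}+R^{-2})$, and $R=\tau^{-2r/(2r+1)}$ gives the first bound in (6).

By Hölder's inequality and (8), $\sum_{k,l}4^{lb'}\|h_{kl}\|^2\le C\rho_n^{1-b'/b}$. The second bound follows by the Cauchy–Schwarz inequality. Finally, $\int h_{kl}^4\le4\tau^22^l\|h_{kl}\|^2$. The triangle inequality in $L^4$ and Hölder's inequality give $\int h_k^4\le C\tau^2\sum_l4^{lb'}\|h_{kl}\|^2$, which yields the third bound. □

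**Proof of Lemma 3.** Write $H=\sum_kh_k(U_k)$, $v=1+\sigma^2$ and $\zeta=e^{-T^2}$. The response is uniformly sub-Gaussian, so $E(\hat\rho-\rho)^2\le C/(nw)$. We condition on $\hat\rho$.

*(i) Rounding.* By Poisson summation,

$$\sum_{b\in\mathbb L}w\gamma_u(b-y)=1+O(\zeta)\qquad\text{uniformly in }y\in\mathbb R,\ u\ge\sigma^2/2.\tag{9}$$

Thus $P(B=b\mid U)=\{1+O(\zeta)\}w\gamma_v(b-H)$. At a cost $O(n\zeta)$ in total variation, we may assume that, given the labels, the rows are independent with densities $\ell_b\propto\gamma_v(b-H)$. Let $\ell_{b,k}$ be the $k$th marginal density of $\ell_b$. With probability $1-o(1)$, all old and new labels lie in $[-T,T]$, since their number is polynomial in $n$.

*(ii) The marginals.* Let $H'$ be any partial sum of $H$, with variance $\rho'$, and let $g(y)=E\gamma_v(y-H')$. From $e^t\le1+t+t^2$ for $|t|\le1$, and from Jensen's inequality,

$$Ee^{tH'}\le e^{t^2\rho_n}\quad(|t|\le4T),\qquad e^{-\rho_n/2}\le g(y)/\gamma_v(y)\le e^{y^2\rho_n}\quad(|y|\le2T).\tag{10}$$

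Fix $|y|\le2T$ and put $\Gamma(t)=\gamma_v(y-t)$. Then $g'(y)=-E\Gamma'(H')$ and $vg'(y)=-yg(y)+E\{H'\Gamma(H')\}$.

As in Stein's method, expand $\Gamma$ and $\Gamma'$ around $H'-h_k(U_k)$ for each summand of $H'$. Using $|\Gamma''(t)|\le CT^2\gamma_v(y)e^{yt/v}$ and (10), we get

$$|E\{H'\Gamma(H')\}-\rho'E\Gamma'(H')|\le CT^2\gamma_v(y)\sum_k\int|h_k|^3 .$$

By (6) and the Cauchy–Schwarz inequality, the last sum is at most $(\rho_n/n)^{1/2}$. Hence

$$\Big|\frac{g'(y)}{g(y)}+\frac y{v+\rho'}\Big|\le CT^2(\rho_n/n)^{1/2}.\tag{11}$$

Take $H'=H-h_k(U_k)$ and $|b|,|b'|\le T$. Then $\ell_{b,k}\propto e^{A_1}$ with $A_1=\log g(b-h_k)-\log g(b)$. Define the density $q_{b',k}\propto\gamma_V(b'-h_k)\propto e^{A_2}$, with $A_2=(b'h_k-h_k^2/2)/V$. By (11), both $|A_1|$ and $|A_2|$ are at most $CT|h_k|=o(1)$. With $\Delta=A_2-A_1$,

$$\mathrm{KL}(\ell_{b,k},q_{b',k})=\log\int e^\Delta\ell_{b,k}-\int\Delta\,\ell_{b,k}\le\int(e^\Delta-1-\Delta)\ell_{b,k}\le C\|\Delta\|^2 .$$

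Integrating (11) between $b$ and $b-h_k(u)$ now gives

$$\mathrm{KL}(\ell_{b,k},q_{b',k})\le C\|h_k\|^2\big\{(b-b')^2+T^4\rho_n/n+T^2(\hat\rho-\rho)^2+T^2\|h_k\|^4\big\}.\tag{12}$$

*(iii) Shuffling.* For $|b|\le T$, (10) gives $\ell_b\le\exp(bH/v+\rho_n/2)$, and so $\int\ell_b^4\le\exp(CT^2\rho_n)$. Also,

$$\int\ell_{b,k}^{-2}=\Big(\int e^{A_1}\Big)^2\int e^{-2A_1}\le\exp(6\|A_1\|^2)\le\exp(CT^2\|h_k\|^2).$$

By the Cauchy–Schwarz inequality,

$$\chi^2\Big(\ell_b,\prod_k\ell_{b,k}\Big)\le\Big(\int\ell_b^4\ \prod_k\int\ell_{b,k}^{-2}\Big)^{1/2}-1\le CT^2\rho_n.$$

Apply Lemma 1 to each of the $O(T/w)$ label values. Given the labels, the shuffled array is within Kullback–Leibler divergence $CT^3\rho_n/w=C/T$ of an array of independent entries with densities $\ell_{B_i,k}$. We replace it by that array.

*(iv) Matching.* We claim that, with probability $1-o(1)$,

$$\sum_i(B'_{ik}-B_{\iota_k(i)})^2\le CT^3/w\qquad\text{for all }k\le K_n.\tag{13}$$

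By (9) and (10), the probability of an old label $b\in[-T,T]$ is $\pi_0(b)\{1+O(T^2\rho_n)\}=\pi_0(b)\{1+o(w)\}$. For an interval $I\subset[-T,T]$, let $\mu=\mu(I)=N\pi_0(I)$. Let $N_I$ count the old labels in $I$, and $N'_I$ the new labels of column $k$. By Bernstein's inequality, with probability $1-o(1)$, for all $I$ and $k$,

$$\max\{|N_I-(1-w)\mu|,\ |N'_I-(1-2w)\mu|\}\le w\mu/4+2T\sqrt\mu+T^2.\tag{14}$$

In particular, $N'_I\le N_I$ whenever $\mu(I)\ge\mu_*:=100T^2/w^2$.

Let $t_0$ be the largest positive grid point with $\mu(\{t_0\})\ge\mu_*$, or $t_0=w/2$ if there is none. Every new label in $(-t_0,t_0)$ can be matched to an equal old label. The tail $[t_0,T]$ satisfies

$$\mu_*\le\mu([t_0,T])\le C\mu_*T/w .$$

When no such grid point exists, the lower bound holds because $r<1/2$ implies $nw^2/T^2\to\infty$. The tail thus contains at most $CT^3/w^3$ new labels, and at least as many old labels as new ones. Match the $j$th largest new label to the $j$th largest old one.

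To bound their distance, put $F(t)=\mu([t,T])$. The discrete normal law is log-concave, so its hazard at positive grid points is at least its hazard at $w/2$, which exceeds $cw$. Hence $F(t+w)\le e^{-cw}F(t)$.

If the two $j$th largest labels are $t<t'$, one sample has fewer than $j$ labels in $[t+w,T]$ and the other has at least $j$ in $[t',T]$. For $j\ge C_1T^2$, with $C_1$ large, (14) gives

$$F(t+w)\le j\{1+C(w+T/\sqrt j)\},\qquad F(t')\ge j\{1-C(w+T/\sqrt j)\}.$$

Therefore $t'-t\le C(w+T/\sqrt j)$. For smaller $j$ use $t'-t\le T$. The sum of squares is at most $C(T^4+T^3/w+T^2\log n)\le CT^3/w$. The left tail is treated in the same way, which proves (13).

*(v) Conclusion.* Given all labels, replace the density $\ell_{B_{\iota_k(i)},k}$ of each selected score by $q_{B'_{ik},k}$. By (12) and (13), the total divergence is at most

$$C\Big\{\rho_nT^3/w+T^4\rho_n^2+n\rho_nT^2(\hat\rho-\rho)^2+nT^2\sum_k\|h_k\|^6\Big\},$$

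whose expectation is $O(1/T)$. Given $\hat\rho$, all selected pairs are now independent, with law $\pi_0(b)q_{b,k}(u)$ in column $k$.

Let $Q_k$ be the law on $[0,1]\times\mathbb L$ with density proportional to $\gamma_V(b-h_k(u))$. Its conditional densities are also $q_{b,k}$. By (9), its label marginal $\pi_k$ satisfies

$$\chi^2(\pi_k,\pi_0)=\{1+O(\zeta)\}\iint e^{h_k(u)h_k(u')/V}du\,du'-1\le\|h_k\|^4+O(\zeta).$$

By (6), replacing the law of every pair by $Q_k$ costs $o(1)$. By (9) again, adding $N(0,\sigma^2)$ noise to the label turns $Q_k$ into a law with density $\{1+O(\zeta)\}\gamma_{V+\sigma^2}(y-h_k(u))$. The remaining noise in Step 5 raises the variance to $V_*$, which does not depend on $\hat\rho$. Since $nK_n\zeta\to0$, the lemma follows. □

**Proof of Lemma 4.** By rescaling, take $v=1$. Let a dyadic interval $I$ have halves $I_-,I_+$ containing $m_-,m_+$ design points, and put $m_I=m_-+m_+$. If both counts are positive, let $a_I=(m_-m_+/m_I)^{1/2}$ and form the contrast $a_I(\bar Y_{I_-}-\bar Y_{I_+})$. Otherwise put $a_I=0$ and use an independent $N(0,1)$ variable.

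The $m-1$ contrasts and $\sqrt m\,\bar Y$ are almost surely an orthogonal transformation of the responses. Given the design, the outputs are therefore independent normals of variance one. Their means are to be compared with

$$\sqrt m\langle h,\psi_I\rangle=\tfrac12(m|I|)^{1/2}(h_--h_+),$$

where $h_\pm$ is the average of $h$ over $I_\pm$.

We have $|a_I-\sqrt{m_I}/2|\le|m_--m_+|/(2\sqrt{m_I})$ for $m_I>0$, and $E(\sqrt{m_I}-\sqrt{m|I|})^2\le1$. Thus $E\{a_I-(m|I|)^{1/2}/2\}^2\le1$. Let $\mathrm{var}_I$ denote variance under the uniform law on $I$. Conditioning on the counts shows that the expected squared difference of the means is at most

$$(h_--h_+)^2+\mathrm{var}_{I_-}(h)+\mathrm{var}_{I_+}(h)\le4\,\mathrm{var}_I(h)=4|I|^{-1}\sum_{I'\subset I}\langle h,\psi_{I'}\rangle^2 .$$

Summing over $I$ proves one direction.

For the other, draw a design and invert the orthogonal transformation. Use $\sqrt m$ times the observed Haar coefficients as contrasts, and an independent $N(0,1)$ variable for $\sqrt m\,\bar Y$. This last coordinate adds $\|h\|^2$ to the expected squared difference of the means. □

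**Proof of Theorem 1.** If $r\ge1/2$, replace it by $1/3$. Since $n\sum_{k>K_n}\|f_k\|^2\le L^2/n$, setting these components to zero changes all experiments by $o(1)$. Their target data can then be generated directly.

First consider parameters $h\in\mathcal H_n$. Lemmas 3 and 4, with the second bound in (6), transform $\mathcal E_N$ into $\mathcal G_{m'}$ with error $o(1)$, where

$$m'=(N-2N_0)/V_*\ge N(1-3w).$$

Adding noise gives $\mathcal G_m$ for any $m\le m'$. If $r>1/4$, multiply the observations by $(m'/N)^{1/2}$ instead. This gives $\mathcal G_N$ with divergence at most

$$(\sqrt N-\sqrt{m'})^2\rho_n\le Cn\rho_n^3T^8\to0 .$$

In either case, Lemma 4 then transforms $\mathcal G_m$ into $\mathcal D_m$ with error $o(1)$.

We remove the restriction to $\mathcal H_n$ by sample splitting, as in Nussbaum (1996). In all three experiments, a known sequence of functions can be added to the parameter by transforming the data. Compute $\hat f$ from the first half of the subjects by Lemma 2. Subtract it in the second half, apply the transformation above, and add $\hat f$ back. Up to $o(1)$ in total variation, the result is a target data set with parameter $f$, independent of the first half.

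Use this target data set to compute a new pilot, and transform the first half in the same way. Merge the two independent target data sets. The total size is $n$ if $r>1/4$, and otherwise at least $n-3nw-2\ge n-\nu_n$. Any surplus is removed by discarding observations or adding noise. □

The same splitting argument, with Lemma 4 alone, shows that

$$\delta(\mathcal D_n,\mathcal G_n)\to0\qquad(r>0,\ s>1/2).\tag{15}$$

**Proof of Theorem 2.** It suffices to find a prior with mass $1-o(1)$ on $\mathcal F$, and a decision problem whose best success probability in $\mathcal G_m$ exceeds that in $\mathcal E_n$ by a fixed amount. The assertion for $\mathcal D_m$ then follows from (15).

(a) Let $p=\lfloor n^{1/(2r+1)}\rfloor$ and $c_1=\min(1,L^2/2)$. Take $f_k=(c_1/n)^{1/2}\vartheta_ke_1$ for $k\le p$, with $\vartheta\sim N(0,I_p)$, and $f_k=0$ otherwise. Then $P(f\in\mathcal F)\to1$. An estimate succeeds if

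$$|\hat\vartheta-\vartheta|^2\le t:=p/(1+c_1m/n).$$

In $\mathcal G_m$ the posterior mean succeeds with probability $P(\chi^2_p\le p)\to1/2$.

In $\mathcal E_n$ the posterior is normal with covariance $\Sigma=\{(1+c_1)I+c_1R\}^{-1}$, where $I+R$ is the empirical Gram matrix of the $e_1(U_k)$. By (R2), $\|R\|\le1$ with probability tending to one. Also $E(\mathrm{tr}\,R)^2\le Cp/n\to0$.

The sum $\sum_{k\ne l}R_{kl}^2$ has mean $p(p-1)/n$. Its variance is $O(p^3/n^2)$, since terms with disjoint indices are independent. Apply the identity

$$\frac1{u+y}=\frac1u-\frac y{u^2}+\frac{y^2}{u^2(u+y)}$$

to the eigenvalues. With probability tending to one, $\mathrm{tr}\,\Sigma\ge p/(1+c_1)+c_2p^2/n$ for a constant $c_2>0$.

On the other hand, $t\le p/(1+c_1)+p(n-m)/n$. Moreover $p^2/n\ge\sqrt p/2$, because $r\le1/4$. For small $c$ we obtain $\mathrm{tr}\,\Sigma\ge t+c_3\sqrt p$ with $c_3>0$.

The eigenvalues of $\Sigma$ lie in $[1/3,1]$. By (R1) and the central limit theorem for weighted sums of $\chi^2_1$ variables, every estimate succeeds with probability at most $\Phi(-c_3/\sqrt2)+o(1)$.

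(b) Let $\psi$ be smooth and supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|=1$. With independent uniform signs $\omega_b$, take

$$f_1(u)=cn^{-1/2}\sum_{b=0}^{n-1}\omega_b\psi(nu-b),$$

and let the other components vanish. Since $\sum_jj\theta_{1j}^2\le\|f_1\|\|f_1'\|\le c^2\|\psi'\|$, this lies in $\mathcal F$ for small $c$. A guess of the signs succeeds if $\sum_b\omega_b\hat\omega_b>0$.

The signs are independent under the posterior, so guessing the more likely value of each is optimal. Given the design, these guesses are correct independently with probabilities $\Phi(\mu_b)$. Here $\mu_b=c\sqrt m/n$ in $\mathcal G_m$, and $\mu_b^2=c^2n^{-1}\sum_i\psi^2(nU_{i1}-b)$ in $\mathcal E_n$. In both cases $\sum_b\mu_b^2$ is bounded. By the Berry–Esseen theorem, the success probability is

$$E\,\Phi\Big(\sqrt{2/(\pi n)}\sum_b\mu_b\Big)+o(1).$$

In $\mathcal G_m$ this tends to $\Phi(c\sqrt{2/\pi})$. In $\mathcal E_n$ we have $E\mu_b^2=c^2/n$, while $\mu_b=0$ with probability at least $(1-1/n)^n$. The Cauchy–Schwarz inequality and concavity of $\Phi$ on $[0,\infty)$ bound the limit superior by $\Phi(c\sqrt{2(1-e^{-1})/\pi})$. □

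**Proof of Lemma 5.** Under (B1), $\lambda_k\asymp k^{-\alpha}$. The ratio $\lambda_l/|\lambda_k-\lambda_l|$ is at most $C$ for $l\le k/2$, at most $Ck/|k-l|$ for $k/2<l<2k$, and at most $C(k/l)^\alpha$ for $l\ge2k$. Consequently,

$$\sum_{l\ne k}l^{2\epsilon}\lambda_l/|\lambda_k-\lambda_l|\le Ck^{1+3\epsilon}.\tag{16}$$

On $\Omega_n$ we have $xJ^{1+5\epsilon}\to0$.

For $t\in[0,1]$, consider the operator with matrix $\sqrt{\lambda_l\lambda_{l'}}(\delta_{ll'}+tW_{ll'})$ in the basis $(\phi_l)$. It interpolates between the true and sample covariance operators. Let $(v_l)$ be a unit eigenvector with eigenvalue $\lambda$. Put $b_l=(\lambda_l/\lambda_k)^{1/2}v_l$ and $B=\sum_ll^\epsilon|b_l|$. Then $0<B<\infty$, since $2\epsilon<\alpha-1$. The eigenequation gives

$$|\lambda-\lambda_l||b_l|\le x\lambda_ll^\epsilon B.\tag{17}$$

Let $\mu_0=2\lambda_1$ and $\mu_j=(\lambda_j+\lambda_{j+1})/2$. If $\lambda=\mu_j$ with $j\le J$, then (16) and (17) give $B\le CxJ^{1+3\epsilon}B<B$, which is impossible. The ordered eigenvalues are continuous in $t$, so $\mu_k<\hat\lambda_k<\mu_{k-1}$ for $k\le J$.

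Now take $t=1$ and the $k$th eigenvector. For $l\ne k$ we have $|\hat\lambda_k-\lambda_l|\ge|\lambda_k-\lambda_l|/2$. By (16) and (17), $B\le2k^\epsilon|b_k|\le2k^\epsilon$. Substituting in (17), for $l=k$ and for $l\ne k$, proves the first two bounds in (7). Next,

$$1-v_k^2=\sum_{l\ne k}(\lambda_k/\lambda_l)b_l^2\le Cx^2k^{2+4\epsilon}=o(1).$$

The convention in (B2) therefore selects $v_k>0$, and the third bound follows. The expansion of $\kappa_k\hat Z_k$ holds with $b_{lk}=b_l$.

Let $\Delta=(b_{lk}-\delta_{lk})_{l\ge1,k\le K}$. By (7) and the bounds on the eigenvalue ratios, both $\sup_k\sum_ll^\epsilon|\Delta_{lk}|$ and $\sup_l\sum_k|\Delta_{lk}|$ are at most $\eta:=CxK^{1+4\epsilon}$. For a unit vector $u$ and $y=\Delta u$, the Schur test gives $|y|\le\eta$. Also $\sum_ll^\epsilon|y_l|\le\sqrt K\eta$. Thus

$$n^{-1}\Big|\sum_ly_lZ_l\Big|^2=|y|^2+y^TWy\le(1+xK)\eta^2\le2\eta^2 .$$

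This bounds the norm of the matrix with columns $(\kappa_k\hat Z_k-Z_k)/\sqrt n$. Normalizing the two families of columns adds at most $CxK^{2\epsilon}$. □

**Proof of Lemma 6.** Multiplying all $Z_l$ by one orthogonal matrix preserves their joint law and leaves $W$ unchanged. Hence, on $\Omega_n$, the conditional law of $(Z_k,\hat Z_k)_{k\le J}$ given $W$ is rotation invariant.

For $g=f\circ\Phi$ and $t\in[1/2,2]$, differentiation and the substitution $u=\Phi(tz)$ give

$$Eg'(G_1)^2\le\|f'\|^2,\qquad E\{g(tG_1)-g(G_1)\}^2\le C(t-1)^2\|f'\|^2.\tag{18}$$

(a) First let $\theta$ be supported on $\Lambda\cap\{k\le K\}$, with $K\le J$, and put $g_k=f_k\circ\Phi$. By rotation invariance, one row of $(Z_k,S_k)_{k\le K}$ may be generated by taking inner products of these columns with a uniform unit vector $v$.

The columns span a space of dimension $d\le2K=o(\sqrt n)$. The projection of $\sqrt n\,v$ on this space has a density whose ratio to the standard normal density is

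$$\frac{\Gamma(n/2)}{\Gamma((n-d)/2)(n/2)^{d/2}}\Big(1-\frac{|y|^2}n\Big)_+^{(n-d-2)/2}e^{|y|^2/2}\le e^{(d+2)^2/(2n)}\le2 .$$

Here the Gamma factor is at most one, and the maximum is attained at $|y|^2=d+2$. With $\Xi\sim N(0,I_n)$, $s_k=|Z_k|/\sqrt n$ and the columns held fixed, we obtain

$$E(|D(\theta)|^2\mid W)\le2n\,E_\Xi\Big[\sum_k\{g_k(s_k\Xi^Tz_k)-g_k(t_k\Xi^T\hat z_k)\}\Big]^2 .$$

By (7) and (18), replacing all $s_k,t_k$ by one changes the sum by at most $CxK^{1/2+2\epsilon}(\sum_k\|f_k'\|^2)^{1/2}$ in $L^2$.

Expand $g_k$ in normalized Hermite polynomials, with coefficients $a_{kq}$, $q\ge1$. Then $\sum_qqa_{kq}^2=Eg_k'(G_1)^2\le\|f_k'\|^2$. After the replacement, the second moment equals $\sum_q\sum_{k,l}a_{kq}a_{lq}R^{(q)}_{kl}$, where

$$R^{(q)}_{kl}=(z_k^Tz_l)^q+\delta_{kl}-(z_k^T\hat z_l)^q-(z_l^T\hat z_k)^q .$$

We have $\|R^{(1)}\|=\eta_K^2$. For $q\ge2$, the diagonal entries lie between $0$ and $q|z_k-\hat z_k|^2\le q\eta_K^2$. Orthonormality of the $\hat z_l$ gives

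$$\sum_{l\ne k}(z_k^T\hat z_l)^2\le\eta_K^2,\qquad\sum_{l\ne k}(z_l^T\hat z_k)^2\le\eta_K^2,\qquad\sum_{l\ne k}(z_k^Tz_l)^2\le4\eta_K^2 .$$

Bounding by absolute row sums, $\|R^{(q)}\|\le(q+6)\eta_K^2$. Lemma 5 now yields

$$E(|D(\theta)|^2\mid W)\le CA^2K^{2+8\epsilon}\sum_{k,j}j^2\theta_{kj}^2 .$$

For general $\theta$, apply this bound on dyadic ranges of $k$, and use the triangle and Cauchy–Schwarz inequalities.

(b) Given $W$, the $\hat z_k$ form a uniformly distributed orthonormal frame. By (R3), for a bounded function $g$ of at most $d$ of the first $J$ coordinates, which may depend on $W$,

$$E\Big[\Big\{n^{-1}\sum_ig(\hat Z_{i\cdot})-E_Gg(G)\Big\}^2\ \Big|\ W\Big]\le C_d\|g\|_\infty^2/n.\tag{19}$$

The total variation distance between $N(0,t_k^2)$ and $N(0,1)$ is at most $CxJ^{2\epsilon}$. On $\Omega_n$, each entry of $M^TM-I$ thus has conditional second moment $O(J^{4\epsilon}/n)$. Since $|\Lambda|\le J(1+\log J)$, the sum over all entries tends to zero.

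(c) Suppose first that $g$ is bounded, Lipschitz and depends on finitely many coordinates. Lemma 5 gives $n^{-1/2}|g(Z)-g(\hat Z)|\to0$ in probability. By the argument for (b), each coordinate in $\Lambda$ of $n^{-1/2}M^Tg(\hat Z)-[g(G)]$ has conditional second moment $O(J^{4\epsilon}/n)$. The coordinates of $[g(G)]$ outside $\Lambda$ have vanishing norm. This proves (c) for such $g$.

These functions are dense in $L^2$. The general case follows from $\|M\|=1+o_p(1)$, $E|g(Z)|^2/n=Eg(G)^2$ and Bessel's inequality. □

**Proof of Theorem 3.** (a), (b) Put $c_k=t_k/\kappa_k$ for $k\le J$ and $c_k=1$ otherwise. Let $\theta^*$ be the cosine coefficients of the functions $u\mapsto f_k(\Phi(\Phi^{-1}(u)/c_k))$. This is the target parameter in both parts. On $\Omega_n$, all quantities below are functions of $(Z_l)$ that do not involve $(\phi_k)$, so the bounds are uniform in $(\phi_k)$.

Write $Y=\sqrt nM\theta_\Lambda+D(\theta)+\Upsilon+\varepsilon$, where $\Upsilon$ collects the terms outside $\Lambda$. Then

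$$E|\Upsilon|^2=n|\theta-\theta_\Lambda|^2\le L^2nJ^{-2a}\to0 .$$

Given the curves, $\sqrt n\hat\theta_\Lambda$ is normal with covariance $(M^TM)^{-1}$. By Lemma 6(a) and (b), its mean is $\sqrt n\theta_\Lambda+M^TD(\theta)+o_p(1)$, and its covariance differs from $I$ by $o_p(1)$ in Frobenius norm. By the formula for the divergence between normal laws, it remains to show that

$$R(\theta):=\Pi\{M^TD(\theta)-\sqrt n(\theta^*-\theta)\}\to0\tag{20}$$

in $\ell^2$, in probability and uniformly over $\mathcal F$.

The map $R$ is linear. By Lemma 6(a), (7) and (18), the part of $\theta$ with $kj>J_0$ contributes $O_p(J_0^{1+5\epsilon-a})$, uniformly in $J_0$ and $\theta$. This is arbitrarily small for large fixed $J_0$. It therefore suffices to prove (20) for a single fixed basis function $g=e_j\circ\Phi$ in a fixed component $k$.

Work on $\Omega_n$. By (7),

$$S_k-Z_k=(c_k-1)Z_k+\sum_{l\ne k}b_{lk}Z_l+o_p(1)$$

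in Euclidean norm, with $\sqrt n(c_k-1)=O(1)$ and $\sqrt n|b_{lk}|\le C_kAl^{\epsilon-\alpha}$. Given $W$, the vector $S_k-Z_k$ is uniform on a sphere of bounded radius, so the sum of the fourth powers of its entries is $O_p(1/n)$. Taylor's formula gives $D=-g'(Z_k)(S_k-Z_k)+o_p(1)$, with an entrywise product.

Apply Lemma 6(c) term by term. This is permitted because $|Z_l|/\sqrt n\le Cl^\epsilon$ and $\sum_ll^{2\epsilon-\alpha}<\infty$. We obtain

$$M^TD=-\sqrt n(c_k-1)[G_kg'(G_k)]-\sum_{l\ne k}\sqrt n\,b_{lk}[g'(G_k)G_l]+o_p(1).$$

The first term equals $\sqrt n[g(G_k/c_k)-g(G_k)]+o_p(1)=\sqrt n(\theta^*-\theta)+o_p(1)$. For $l\ne k$, independence gives $[g'(G_k)G_l]=Eg'(G_k)\,[G_l]$, and $\Pi[G_l]=0$. This proves (20).

(c) We construct two contiguous eigenbases for which the optimal tests disagree. Choose $k$, $j$ and an angle $t$ as follows.

- If $r\le1$, take $j=2$ and a fixed $t\in(0,\pi/2)$ with $\cos t\ge c_*$. Take $k\in[\sqrt n,2\sqrt n]$ with $\lambda_k-\lambda_{k+1}\le C\lambda_k/\sqrt n$. Such a $k$ exists because the gaps in this range sum to at most $\lambda_{\lceil\sqrt n\rceil}$.
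- Otherwise $s\le1$. Take $k=1$, $j=2\lfloor\sqrt n\rfloor$ and $t=n^{-1/2}$.

Consider $f_k=\pm cn^{-1/2}e_j$, with all other components zero. Both parameters lie in $\mathcal F$ for small $c$. As $j$ is even, $e_j$ is orthogonal to $\Phi^{-1}$. The best test of the sign in $\mathcal G_m^\perp$ therefore has total error probability tending to $2\Phi(-c)$.

Let basis 0 be $(\phi_l^0)$, and let basis 1 be obtained by rotating $(\phi_k^0,\phi_{k+1}^0)$ through the angle $t$. Let $Q_i$ be the law of the data under basis $i$ and $f=0$. Then

$$\mathrm{KL}(Q_0,Q_1)=\frac n2\,\sin^2t\;\frac{(\lambda_k-\lambda_{k+1})^2}{\lambda_k\lambda_{k+1}}=O(1),$$

so $Q_0$ is contiguous to $Q_1$.

Suppose the deficiency tends to zero along a subsequence. Then one sequence of tests $\chi_n$ has total error tending to $2\Phi(-c)$ under both bases. Let $v_i=n^{-1/2}e_j(\Phi(Z_k))$, with the scores computed in basis $i$. The two hypotheses have densities $\exp(\pm cv_i^TY-c^2|v_i|^2/2)$ with respect to $Q_i$, and $|v_i|\to1$ in $Q_i$-probability.

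The likelihood ratio test $\chi^{(i)}=1\{v_i^TY>0\}$ also has total error tending to $2\Phi(-c)$. The difference of the two total errors is

$$E_{Q_i}\big\{2|\chi_n-\chi^{(i)}|\sinh(c|v_i^TY|)\,e^{-c^2|v_i|^2/2}\big\},$$

and it tends to zero. Since $v_i^TY$ is asymptotically standard normal, $\chi_n-\chi^{(i)}\to0$ in $Q_i$-probability.

By contiguity, $Q_0(\chi^{(0)}\ne\chi^{(1)})\to0$ and $|v_1|\to1$ in $Q_0$-probability. Given the curves, the probability of disagreement is the angle between $v_0$ and $v_1$ divided by $\pi$. Both vectors are bounded, so

$$E_{Q_0}|v_0-v_1|^2=E\{e_j(\Phi(G_1))-e_j(\Phi(G_1'))\}^2\to0,\tag{21}$$

where $G_1'=G_1\cos t+(\lambda_{k+1}/\lambda_k)^{1/2}G_2\sin t$.

In the first case, $j$ and $t$ are fixed and $\lambda_{k+1}/\lambda_k\to1$, so the expectation has a positive limit. In the second case,

$$\Delta_n=\pi j\{\Phi(G_1')-\Phi(G_1)\}\to\Delta=2\pi(\lambda_2/\lambda_1)^{1/2}\gamma_1(G_1)G_2\quad\text{almost surely}.$$

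The expectation in (21) equals $8E[\sin^2(\Delta_n/2)\sin^2\{\pi j\Phi(G_1)+\Delta_n/2\}]$. By dominated convergence and the Riemann–Lebesgue lemma, it tends to $4E\sin^2(\Delta/2)>0$. Both cases contradict (21). □
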